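# Satisficing: How Good Is 'Pretty Good'?

Claude

*Autonomous unpublished manuscript*

## Prophet Inequalities for Costly Search among Changing Alternatives

### Abstract

An agent pays a fixed cost to draw independent, identically distributed alternatives, each yielding a changing stream of nonnegative losses. She sees each period's loss before bearing it and cannot return to a discarded alternative. She satisfices by keeping an alternative while its average loss meets her aspiration. We compare her long-run cost, at its infimum over aspiration levels, with that of a prophet who searches in the same way but learns the whole future of each alternative he finds. (1) If loss streams are time-reversible, the ratio is at most 2, and no rule without foresight has a better guarantee. (2) Over all stationary streams, the worst-case ratio for satisficing is exactly $e/(e-2)$. It is at most 4 whenever alternatives do not stochastically improve with use; without that restriction, no rule has a finite guarantee. (3) One endogenous aspiration, requiring no knowledge of the environment, attains both the factor 2 and the factor 4 under the same conditions.

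**KEYWORDS:** satisficing, bounded rationality, search, prophet inequalities

## I. Introduction

Simon (1955, 1956) proposed satisficing for problems in which optimizing is out of reach. Seventy years later we know little about how much the heuristic gives up on such problems. The obstacle is built into the question: where the optimum cannot be calculated, there seems to be nothing to compare satisficing with. Bendor, Kumar and Siegel (2009; hereafter BKS) used qualitative criteria, such as whether better actions are chosen more often, and judged the heuristic 'pretty good'. Changing environments matter most for the claim that simple heuristics are robust (Gigerenzer 2001). For these, BKS analyzed a two-armed example, in which satisficing loses to a coin toss when change is fast.

This paper puts a number on 'pretty good' by comparing the satisficer with a prophet, who does at least as well as any optimizer. The setting is blind, costly search among unlimited independent alternatives, with nonnegative losses that can be inspected before they are borne. If each alternative's loss process is time-reversible, a satisficer who knows nothing about that process can hold her long-run cost to twice the prophet's. A Bayesian with a correct model and unlimited computing power cannot guarantee a smaller factor. The bound requires no Markov property, no moment condition and no limit on the speed of change.

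The closest earlier work is BKS. Their agent chooses among finitely many actions and reacts to her latest payoff. Ours searches an unlimited pool and reacts to the current alternative's record. Judging a record against an aspiration is an old idea. It appears in Cyert and March's (1963) organizational slack, in Gilboa and Schmeidler's (1995) case-based decisions, and in the failure-rate strategies of Berry et al. (1997). The contribution here is the guarantee.

Comparisons with a prophet originate with Krengel and Sucheston (1977). Samuel-Cahn (1984) showed that one threshold secures half the prophet's reward when values are independent. No constant factor survives arbitrary dependence (Hill and Kertz 1992). Nor does a universal constant survive the change from rewards to costs, even with identically distributed values (Esfandiari et al. 2017; see Livanos and Mehta 2022). Disser et al. (2020) and Abels, Pitschmann and Schmand (2022) obtain constants for repeated choices among options whose values stay fixed. Our results concern costs that keep changing after the choice is made.

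Bandit theory supplies guarantees under more specific assumptions. For finitely many two-state Markov arms with known transition probabilities, Ahmad et al. (2009) give conditions under which a myopic rule is optimal, and Guha, Munagala and Shi (2010) approximate the optimal policy within a constant factor. For infinitely many unchanging arms, Chan and Hu (2018) attain asymptotic optimality under a known power-law prior. Kim, Vojnovic and Yun (2022), Suk and Kim (2025), and Zhang, Zhu and Xie (2026) allow change, with regret bounds that depend on how much of it occurs.

Section II states the assumptions. Section III treats reversible environments: Proposition 1 gives the factor 2 and Proposition 2 shows that no rule improves on it. Section IV drops reversibility and identifies problems on which the guarantees fail. Section V makes aspirations endogenous, and Section VI concludes. All proofs are in the appendix.

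## II. General Assumptions

An agent needs one alternative, such as a supplier, a job or a routine, in each period $t=1,2,\ldots$. Payoffs are recorded as losses, that is, as shortfalls from the best conceivable payoff. Three assumptions apply to every proposition.

- *Independent Alternatives:* Alternative $j=1,2,\ldots$ inflicts the loss $\ell^j_n\in[0,\infty)$ in its $n$th period of use. The sequences $\ell^j$ are independent copies of a random sequence $\ell=(\ell_1,\ell_2,\ldots)$, whose law is the *environment*.
- *Blind, Costly Search:* A search costs $c>0$, takes no time, and permanently replaces the current alternative by the next. Obtaining the first alternative counts as a search.
- *Inspection before Use:* The agent sees the loss that her alternative would inflict today. She either bears it, which ends the period, or searches and inspects again.

Let $C_T$ be the sum of her losses and search costs through period $T$. (It is infinite if she never finishes that period.) A **rule** is any way of deciding, possibly at random, on the basis of the losses displayed so far. It may be tailored to the environment. Its **long-run cost** is $\limsup_T E[C_T]/T$.

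The **prophet** faces the same problem, but on finding an alternative he learns its entire loss sequence. Let $V_T$ be the infimum of his expected cost through period $T$. The appendix shows that $V=\lim_T V_T/T$ exists. Since he can imitate any rule, a guarantee against him is also a guarantee against the Bayes-optimal policy.

Inspection before use follows Simon's house seller, who sees an offer before accepting it. Section VI explains what happens without it.

Our results distinguish three kinds of environments.

**Definition 1:** An environment is

- **reversible** if $(\ell_1,\ldots,\ell_n)$ and $(\ell_n,\ldots,\ell_1)$ have the same law for every $n$;
- **stationary** if $(\ell_2,\ell_3,\ldots)$ and $(\ell_1,\ell_2,\ldots)$ have the same law;
- **free of learning curves** if $E\phi(\ell_2,\ell_3,\ldots)\ge E\phi(\ell_1,\ell_2,\ldots)$ for every bounded, measurable, coordinatewise nondecreasing $\phi$.

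Each property implies the next. Here 'stationary' has its probabilistic meaning. Alternatives may change as violently as one likes, provided that the date on which one is found is not special.

Reversible environments include the classical bandit, where each alternative has an unknown type and yields independent losses given that type. They also include any nonnegative function of a real stationary Gaussian process or of a reversible Markov chain in its steady state, and all mixtures of these. The third class adds wear and depletion, such as a stationary process plus an independent, nonnegative, nondecreasing trend.

## III. Reversible Environments with Exogenous Aspirations

Suppose a firm's supplier makes a late delivery. If this is its first delivery, the firm may well look elsewhere. If it follows two years of punctual service, the firm will probably overlook it. The following assumption captures this behavior. Write $L_n=\ell_1+\cdots+\ell_n$.

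**(A1):** The agent has an aspiration level $a>0$. She uses her current alternative for an $n$th time if $L_n/n\le a$, and otherwise searches.

She need only remember one number, the **slack** $Z_n(a)=an-L_n$, and she searches when it would turn negative. Let $S(a)$ be her long-run cost and let $S^*=\inf_{a>0}S(a)$.

**Proposition 1:** Suppose the environment is reversible and the agent satisfices via (A1).

- **(i)** $S(a)\le a+V$ for every $a>V$. Hence $S^*\le 2V$.
- **(ii)** For every discount factor $\delta\in(0,1)$, some aspiration level makes her expected discounted cost at most twice the lowest expected discounted cost available to the prophet.

The argument has three steps. First, the satisficer's losses never average more than $a$, so the only danger is that she searches too often. Second, the prophet would ideally drop an alternative when its slack peaks. He can therefore hold his cost below $a$ per period only if the expected peak exceeds $c$.

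The third step links the two agents. Slack rises by at most $a$ per period, so an expected peak above $c$ requires more than $c/a$ record highs on average. Now read the first $n$ losses backward. A record high at date $n$ becomes a history in which slack never turns negative, which is exactly a history that the satisficer survives. Under reversibility, then, *the expected number of record highs equals the satisficer's expected tenure*. That tenure exceeds $c/a$, so search costs her less than $a$ per period.

Thus whenever foresight would make an aspiration attainable, the environment must offer long satisfactory spells to an agent without foresight.

One might expect a sophisticated agent to earn a better guarantee. The next result shows that she cannot, even when alternatives change by the simple switching process that BKS used.

**Proposition 2:** Let $\ell$ be the stationary Markov chain on $\{0,1\}$ that switches state with probability $q\in(0,1)$ each period, and let $c=1/(4q)$. This environment is reversible. Every rule has $E[C_T]\ge T/2$ for all $T$, whereas $V\to 1/4$ as $q\to0$.

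Over reversible environments, therefore, satisficing and full Bayesian rationality have the same worst-case ratio to the prophet. The Bayesian does better on many particular problems, but her sophistication adds nothing to the guarantee.

## IV. A Satisficing Agent in an Irreversible Environment

Some processes have a direction. A supplier may go through cycles of gradual recovery and sudden collapse. The reversal argument then fails, and so does the factor 2. Stationarity alone still yields a guarantee, and we can determine it exactly. Let
$$\kappa=\frac{e}{e-2}\approx 3.78 .$$

**Proposition 3:** Suppose the agent satisfices via (A1).

- **(i)** In every stationary environment, $S^*\le\kappa V$.
- **(ii)** For every $\varepsilon>0$ there are a stationary environment and a search cost for which $V=1$ and $S^*\ge\kappa-\varepsilon$.

In the environment of part (ii), isolated failures become steadily rarer, stop for a while, and are followed by a collapse. A demanding agent is driven away by failures that the prophet knows to be worth enduring. A lenient agent endures them, but then spends her accumulated slack on the collapse. The recovery is paced so that no aspiration level escapes both errors.

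Allowing alternatives to wear out raises the bound only slightly.

**Proposition 4:** Suppose the environment is free of learning curves and the agent satisfices via (A1).

- **(i)** $S(a)\le a^2/(a-V)$ for every $a>V$. Hence $S^*\le4V$.
- **(ii)** For every $\delta\in(0,1)$, some aspiration level makes her expected discounted cost at most four times the lowest expected discounted cost available to the prophet.

The aspiration need not be finely tuned. If $V>0$, any level between $1.5V$ and $3V$ holds her long-run cost to $4.5V$.

**The Limits of the Guarantee**

BKS emphasized that a heuristic suits some problems and not others. That is true here as well. The next result shows that neither the restriction on learning curves nor the agent's attention to the record can simply be dropped. Call a rule a **one-period satisficer** if it searches with a fixed probability $\theta>0$ when today's loss exceeds a fixed $a\ge0$, and otherwise stays. This is the BKS rule, transferred to our setting.

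**Proposition 5:** Let $0<\varepsilon<1/2$.

- **(i)** There are an environment with a learning curve and a search cost for which $V\le\varepsilon$ but every rule has long-run cost at least $1/2$.
- **(ii)** There are a reversible environment and a search cost for which $V\le\varepsilon$ but every one-period satisficer has long-run cost at least $1/2$.

In part (i), every alternative requires an initial investment, and only the prophet knows which investments will pay off. That defeats optimizers and satisficers alike. The difficulty in part (ii) is the one BKS identified: even good alternatives sometimes fail. By Proposition 1, keeping track of slack reduces it to a factor of at most 2.

## V. Endogenous Aspirations

The preceding guarantees require an aspiration related to $V$, which a boundedly rational agent is unlikely to know. But she does know what she has spent on search. Suppose she tolerates an alternative as long as it costs her no more per period than searching has.

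**(A1′):** In period $t$, having made $j$ searches so far, the agent has the aspiration $cj/t$. She uses her current alternative for an $n$th time if $L_n/n\le cj/t$, and otherwise searches.

This aspiration moves as Simon suggested. It relaxes when satisfactory alternatives prove hard to find and tightens while things go well. It has no free parameter and never stops adjusting. Balancing two kinds of cost is a familiar device in online algorithms (Karlin et al. 1988). For a known horizon, Chan and Hu (2018) use a target of the form in part (iii) below in their analysis of unchanging arms.

**Proposition 6:** Suppose the environment is free of learning curves.

- **(i)** Under (A1′) the agent's long-run cost is at most $4V$. If the environment is reversible, it is at most $2V$.
- **(ii)** Under (A1′), $E[C_T]\le 700\,V_T$ for every $T\ge1$.
- **(iii)** If she knows her horizon $T$ and uses the aspiration $cj/T$ instead, then $E[C_T]\le12V_T$. If the environment is reversible, $E[C_T]\le6V_T$.

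Part (i) and Proposition 2 together give the paper's main conclusion. *Over reversible environments, a single satisficing rule that knows only the cost of search has the best long-run guarantee available to any rule, including rules designed with full knowledge of the environment.*

Part (ii) shows that the long-run result does not hide an arbitrarily expensive period of adjustment. The constant is crude, but it is the same for every horizon, search cost and environment in the class, and there is no additive term.

## VI. Conclusion

In costly search among independent, changing alternatives, 'pretty good' has a precise meaning. The worst-case ratio of satisficing's long-run cost to a prophet's is 2 in reversible environments and $e/(e-2)$ in stationary ones. It is at most 4 in the absence of learning curves. None of these bounds depends on how quickly alternatives change. What matters is the direction of change, and above all whether alternatives improve with use.

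**Some Methodological Issues**

The model has three substantive restrictions. First, the ratios concern losses, so they do not promise a fixed share of the gains from rare windfalls. Second, alternatives are independent and unlimited. This excludes common shocks, including the one that drives BKS's two-armed example. Third, the prophet must also search blindly and cannot return to a discarded alternative.

Inspection before use matters less. Suppose that losses are at most $\bar\ell$ and are discovered only by bearing them. An (A1)-type satisficer then bears one extra loss per search. The long-run upper bounds in Propositions 1, 3 and 4 continue to hold after multiplication by $1+\bar\ell/c$ (see Lemma 2).

Two constants remain undetermined. In environments free of learning curves, satisficing's exact worst-case ratio lies between $e/(e-2)$ and 4. In stationary environments, the best guarantee available to an arbitrary rule lies between 2 and $e/(e-2)$.

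## Appendix

**Notation.** Let $Z_0(a)=0$. The number of periods for which an (A1)-type satisficer uses an alternative is
$$D(a)=\sup\{n\ge0: Z_k(a)\ge0\text{ for all }k\le n\}.$$
We call these periods a *spell*. Define
$$N_T(a)=E\min\{D(a),T\},\qquad M_T(a)=E\max_{0\le n\le T}Z_n(a).$$
Both are nondecreasing in $a$ and $T$. Their limits as $T\to\infty$, possibly infinite, are $N(a)$ and $M(a)$. We write $D_j$ and $Z^j$ for alternative $j$, and $K_T$ for the number of searches through period $T$.

Three lemmas do most of the work. The first adapts the reservation-price equation of search theory (Weitzman 1979).

**Lemma 1:** The equation $M_T(g_T)=c$ has a unique solution $g_T>0$, and $V_T\ge g_TT\ge c$. Moreover $V=\lim_T g_T$, and $M(b)>c$ if and only if $b>V$.

*Proof.* The function $M_T$ is continuous, convex and unbounded, with $0\le M_T(a)\le aT$. It is therefore strictly increasing wherever it is positive. So $g_T$ exists, is unique, satisfies $g_TT\ge c$, and is nonincreasing in $T$. Call its limit $g$. Then $M(b)>c$ if and only if $b>g$.

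Take any strategy of the prophet. We may assume $EK_T<\infty$. If he uses alternative $j$ for $n_j$ of the first $T$ periods, then
$$C_T-g_TT=\sum_{j\le K_T}\big(c-Z^j_{n_j}(g_T)\big)\ge\sum_{j\le K_T}\Big(c-\max_{n\le T}Z^j_n(g_T)\Big).\tag{1}$$
The event $\{K_T\ge j\}$ is independent of $\ell^j$, so the right side has mean zero. Thus $V_T\ge g_TT$.

Conversely, let $b>g$ and choose $H$ with $M_H(b)>c$. Let the prophet keep each alternative for a time $\sigma\le H$ that maximizes $Z_\sigma(b)$. Then $E[c+L_\sigma]<bE\sigma$, and Wald's identity gives $V_T\le b(T+H)$. Hence $V_T/T\to g$. QED.

**Lemma 2:** $S(a)\le a+c/N(a)$. If losses are at most $\bar\ell$ and must be borne to be seen, the same bound holds with $c+\bar\ell$ in place of $c$.

*Proof.* Every spell, finished or not, has average loss at most $a$. So $C_T\le aT+cK_T$. Wald's identity, applied to the variables $\min\{D_j(a),H\}$, gives $EK_T\le(T+H)/N_H(a)$. Let $T\to\infty$ and then $H\to\infty$. Without inspection, each finished spell lasts one more period and costs at most $\bar\ell$ more. QED.

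The third lemma compares the satisficer's tenure with the prophet's peak. Part (i) uses the duality principle for random walks (Feller 1971, XII.2). Part (ii) uses a covering argument of the kind that proves the maximal ergodic theorem.

**Lemma 3:**

- **(i)** In a reversible environment, $aN_T(a)\ge M_T(a)$.
- **(ii)** In an environment free of learning curves, $N_T(a)\ge(1/b-1/a)M_T(b)$ for $a>b>0$.
- **(iii)** In a stationary environment, let $b>0$ and $a_v=b(e-v)/(e-2)$. Then $\int_1^e a_vN(a_v)\,dv\ge M(b)$.

*Proof.* **(i)** Reversing $\ell_1,\ldots,\ell_n$ turns $Z_k$ into $Z_n-Z_{n-k}$. Hence
$$\Pr(D(a)\ge n)=\Pr\Big(Z_n(a)=\max_{k\le n}Z_k(a)\Big).$$
The running maximum of $Z$ can rise at date $n$ only on the event on the right, and then by at most $a$. Sum over $n=1,\ldots,T$.

**(ii)** *Step 1: cohorts.* We use the coupling theorem for stochastic dominance (Kamae, Krengel and O'Brien 1977). It states that if one law dominates another on a Polish space with a closed partial order, then they can be coupled so that the order holds almost surely. Here it yields copies $X,Y$ of $\ell$ with $Y_n\le X_{n+1}$ for all $n$.

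The conditional law of $Y$ given $X$ is a Markov kernel that preserves the law of $\ell$. The associated stationary chain $(\ell^{(s)})_{s\in\mathbb Z}$ consists of copies of $\ell$ with $\ell^{(s+1)}_n\le\ell^{(s)}_{n+1}$. Think of *cohort* $s$ as starting after period $s$ and facing $\ell^{(s)}$. For $s\le t$ put
$$L(s,t)=\sum_{n=1}^{t-s}\ell^{(s)}_n,\qquad Z(s,t)=a(t-s)-L(s,t).$$
The coupling gives $Z(s,t)\le Z(s,u)+Z(u,t)$ for $s\le u\le t$.

Say that cohort $s<t$ *survives* $t$ if $Z(s,u)\ge0$ for all $u\in(s,t]$. Let $R_t$ count the cohorts among $t-T,\ldots,t-1$ that survive $t$. Then $(R_t)$ is stationary and $ER_t=N_T(a)$. We claim that
$$Z(s,t)\le aR_t\qquad\text{for } t-T\le s\le t.\tag{2}$$
If $s$ survives $t$, then $Z(s,t)\le a+Z(s+1,t)$. If $s<t$ does not, then $Z(s,u)<0$ for some $u\in(s,t]$, and so $Z(s,t)\le Z(u,t)$. By downward induction on $s$, $Z(s,t)$ is at most $a$ times the number of survivors in $[s,t)$. This proves (2).

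*Step 2: covering.* Rescale losses so that $b=1$, and fix an integer $z\ge0$. Call $s$ *promising* if $H-L(s,s+H)>z$ for some $H\le T$, and let $H_s$ be the least such $H$. Note that $H_s>z$. For a promising $s$ and an integer $i$ with $(H_s-z)/a\le i\le H_s-z$,
$$Z(s,s+z+i)>a(z+i)-(H_s-z)\ge az.$$
By (2), $R_{s+z+i}>z$. Hence $R_t>z$ on at least a fraction $1-1/a$ of the dates in $(s+z,s+H_s]$.

Cover the promising dates in $[0,n)$ by disjoint intervals $[s,s+H_s-z)$, always starting at the first promising date not yet covered. The translates of these intervals by $z+1$ are disjoint and lie in $[1,n+T]$. Taking expectations gives
$$(n+T)\Pr(R_0>z)\ge(1-1/a)\,n\,\Pr\Big(\max_{k\le T}Z_k(1)>z\Big).$$
Divide by $n$, let $n\to\infty$, and sum over $z=0,1,\ldots$. The result is $N_T(a)\ge(1-1/a)M_T(1)$.

**(iii)** Rescale so that $b=1$. Fix $n$ and define
$$m_s=\max_{s\le t\le n}\big(Z_t(1)-Z_s(1)\big),\qquad w_t(a)=\max_{0\le s\le t}\big(Z_t(a)-Z_s(a)\big).$$
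Stationarity gives $Em_s=M_{n-s}(1)$. In Step 1 we may extend $\ell$ to a two-sided sequence and take $\ell^{(s)}_k=\ell_{s+k}$. Then (2), with $T=t$, gives $Ew_t(a)\le aN(a)$. It therefore suffices to prove that on every path
$$\sum_{s=0}^{n-1}m_s\le\int_1^e\sum_{t=1}^n w_t(a_v)\,dv,\tag{3}$$
since we may then take expectations, divide by $n$ and let $n\to\infty$.

Split $(0,n]$ into blocks, starting from $r=0$. If $m_r=0$, take the block $(r,r+1]$, which contributes nothing to the left side of (3). Otherwise take $(r,r+H]$, where $r+H$ maximizes $Z_t(1)$ on $[r,n]$. Continue from the end of the block. Because $w_t\ge0$, we need only check blocks of the second kind.

In such a block put $h=H+1$ and number the losses backward: $x_u=\ell_{r+h-u}$ for $u=1,\ldots,H$. The date $r+H$ attains the maximum defining $m_s$ for every $s\in[r,r+H)$. Therefore
$$\sum_{s=r}^{r+H-1}m_s=\frac{h(h-1)}2-\sum_{u=1}^H(h-u)x_u.\tag{4}$$
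For $v\in(1,e)$ let $U=\lfloor h/v\rfloor\le H$. Bound the last $U$ terms $w_t$ of the block from below by using the starting date $r+H-U$, and bound the others by zero. This gives
$$\sum_{t=r+1}^{r+H}w_t(a_v)\ge\sum_{u\le h/v}u\,(a_v-x_u).$$
Integrate over $v$. The weight on $x_u$ is $u(\min\{e,h/u\}-1)\le h-u$. So the integral is at least
$$h\sum_{u=1}^{h-1}\psi(u/h)-\sum_{u=1}^H(h-u)x_u,\qquad\text{where }\ \psi(y)=y\int_1^{\min\{e,1/y\}}a_v\,dv.\tag{5}$$

The function $\psi$ is concave on $[0,1]$, since it has the form $y\Phi(1/y)$ with $\Phi$ concave. It vanishes at both endpoints, and
$$\int_0^1\psi=\int_1^e\frac{a_v}{2v^2}\,dv=\frac12,\qquad \psi'(0)-\psi'(1)=\frac{(e-1)^2}{2(e-2)}+\frac{e-1}{e-2}<5.$$
On an interval of length $1/h$, the area between a concave function and its chord is at most $1/(8h^2)$ times the fall in its slope. Since $h\ge2$,
$$\sum_{u=1}^{h-1}\psi(u/h)\ge\frac h2-\frac5{8h}\ge\frac{h-1}2 .$$
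Thus (5) is at least (4), which proves (3). QED.

**Proof of Proposition 1**

**(i)** For $V<b\le a$, Lemmas 1 and 3(i) give $N(a)\ge N(b)\ge M(b)/b>c/b$. By Lemma 2, $S(a)\le a+b$. Let $b\downarrow V$.

**(ii)** Let $\zeta$ be an independent, unobserved horizon with $\Pr(\zeta\ge t)=\delta^{t-1}$. Expected discounted cost equals $EC_\zeta$. Put $\bar M(a)=EM_\zeta(a)$ and $\bar N(a)=EN_\zeta(a)$. As in Lemma 1, there is a $\bar g>0$ with $\bar M(\bar g)=c$.

Given that the $j$th search occurs within the horizon, the number $\zeta_j$ of periods remaining has the law of $\zeta$ and is independent of $\ell^j$. Repeat (1) with $\bar g$ in place of $g_T$, taking the $j$th maximum over $n\le\zeta_j$. It follows that the prophet pays at least $\bar g\,E\zeta$.

For the satisficer, $\sum_{j\le K_\zeta}\min\{D_j(a),\zeta_j\}\le\zeta$, so $EK_\zeta\le E\zeta/\bar N(a)$. Hence, in any environment,
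$$EC_\zeta\le\big(a+c/\bar N(a)\big)E\zeta.\tag{6}$$
Averaging Lemma 3(i) over $\zeta$ gives $\bar N(\bar g)\ge c/\bar g$. Take $a=\bar g$. QED.

**Proof of Proposition 2**

The transition matrix is symmetric, so the chain is reversible. Let $f(x)=(x-\frac12)/(2q)$, so that $|f|=c$ on $\{0,1\}$. When $t$ periods are complete and the displayed loss is $x$, put
$$Y=(\text{cost so far})-t/2+f(x).$$
Bearing the loss changes $Y$ in conditional expectation by $x-\frac12+(1-2q)f(x)-f(x)=0$. Searching changes it by $c-f(x)\ge0$. Under any rule, then, $Y$ is a submartingale with bounded increments, and its mean just after the first search is $c$. We may assume $EK_T<\infty$. Optional stopping at the end of period $T$ gives $EC_T-T/2+c\ge c$.

It follows from Proposition 1 that $V\ge1/4$. For the other direction fix $b\in(1/4,1/2)$. The runs of zeros and ones have independent geometric lengths. Multiplied by $q$, these lengths converge in law to independent unit exponentials $X_i,X_i'$. Slack rises at rate $b$ during zeros and falls at rate $1-b$ during ones. The mean waiting time formula for the M/M/1 queue states that
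$$E\sup_{k\ge0}\sum_{i\le k}\big(bX_i-(1-b)X_i'\big)=\frac{b^2}{1-2b}.$$
With probability $1/2$ the sequence begins with an additional run of zeros. Apply Fatou's lemma to finitely many runs, and then let their number grow:
$$\liminf_{q\to0}\,qM(b)\ge\frac b2+\frac{b^2}{1-2b}=\frac{b}{2(1-2b)}>\frac14.$$
For small $q$ we have $M(b)>c$, so $V<b$ by Lemma 1. QED.

**Proof of Proposition 3**

**(i)** Let $b>V$. By Lemmas 1 and 3(iii),
$$\int_1^ea_vN(a_v)\,dv>c=\int_1^e\frac{c(e-v)}{v}\,dv.$$
So some $v\in(1,e)$ satisfies $c/N(a_v)<bv/(e-2)$. Then $S(a_v)\le a_v+c/N(a_v)<\kappa b$. Let $b\downarrow V$.

**(ii)** *Construction.* Let $\rho(y)=\kappa(1-1/y)^+$ and $\Gamma(y)=\int_0^y\rho$. For a large integer $n$ put $B=\sqrt n$ and $H=\lfloor en\rfloor$. Define $x_1,\ldots,x_H$ by
$$x_1+\cdots+x_u=B\,\big\lfloor n\Gamma(u/n)/B\big\rfloor .$$
Since $\rho<\kappa<B$, each $x_u$ is $0$ or $B$, and at most $\kappa H/B$ of them equal $B$. A cycle consists of a *recovery*, with losses $x_H,\ldots,x_1$ in that order, and then a *collapse*, with $n$ losses equal to $B$. Its length is $P=H+n\le4n$. Let $\ell$ repeat this cycle from a uniformly random phase. This environment is stationary, and its mean loss is at least $B/4>\kappa$.

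*The prophet.* Set $c=M(1)$, which is finite because the mean loss exceeds 1. Starting within the recovery and stopping at its end gives
$$Pc\ge\sum_{u=1}^H\big(u-n\Gamma(u/n)\big)=n^2\int_0^e\big(y-\Gamma(y)\big)dy+o(n^2)=\frac{\kappa n^2}2+o(n^2).\tag{7}$$
The last equality uses $\int_0^e\Gamma=\kappa(e^2-2e-1)/2=(e^2-\kappa)/2$. In particular $c>0$ and $B=o(c)$. By convexity, $M(b)\ge bc$ for $b>1$. Lemma 1 now gives $V=1$.

*The satisficer's tenure.* Fix $a\in(0,\kappa)$. Let $R_t$ be the number of starting periods from which a satisficer is still using the alternative in period $t$. Then $PN(a)$ is the sum of $R_t$ over one cycle. A spell starting in a collapse has length zero, and any other spell ends within $O(n/B)$ periods of entering a collapse. So the collapse contributes $o(n^2)$ to the sum.

Now let $t$ be the recovery period with loss $x_u$, and let $s_1<\cdots<s_k$ be the $k=R_t$ surviving starting periods. All lie in the same recovery, and each has zero loss. The slack accumulated over periods $s_i,\ldots,s_{i+1}-1$ is nonnegative, and equals $a$ if $s_{i+1}=s_i+1$. If instead $s_{i+1}>s_i+1$, then period $s_{i+1}-1$ has loss $B$, since otherwise it too would be a surviving start. Hence the slack accumulated from $s_1$ through $t$ is at least $a(k-1-\kappa H/B)$. By construction that slack is at most $n\int_{(u-1)/n}^\infty(a-\rho)^++B$. Summing over $u$,
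$$PN(a)\le\frac{n^2}a\int_0^\infty y\,(a-\rho(y))^+dy+o(n^2).$$
Since $\rho(y)<b$ exactly when $y<\kappa/(\kappa-b)$, the integral equals
$$\int_0^a\frac{\kappa^2}{2(\kappa-b)^2}\,db=\frac{\kappa a}{2(\kappa-a)}.$$
Combining this with (7) gives
$$\liminf_{n\to\infty}\ c/N(a)\ge\kappa-a.\tag{8}$$

*The satisficer's cost.* A finished spell of length $D$ has loss at least $aD-B$. For $a\le\kappa$, spells are bounded, so the renewal-reward theorem gives $S(a)\ge a+(c-B)/N(a)$. Because $N$ is nondecreasing, applying (8) on a fine finite grid shows that, for large $n$, $S(a)\ge\kappa-\varepsilon$ for all $a\le\kappa$ at once.

For $a>\kappa$, a finished spell costs at least $c+aD-B\ge\kappa D$, search included. An unfinished spell of length $k$ costs at least $\kappa(k-P)$, because the mean loss exceeds $\kappa$. Thus $C_T\ge\kappa(T-P)$ and $S(a)\ge\kappa$. QED.

**Proof of Proposition 4**

**(i)** For $V<b<a$, Lemmas 1 and 3(ii) give $c/N(a)\le ab/(a-b)$. Apply Lemma 2 and let $b\downarrow V$. For the bound on $S^*$, take $a=2V$, or let $a\downarrow0$ if $V=0$.

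**(ii)** Averaging Lemma 3(ii) over $\zeta$ gives $\bar N(2\bar g)\ge c/(2\bar g)$. Take $a=2\bar g$ in (6). QED.

**Proof of Proposition 5**

**(i)** Take an integer $H\ge2/\varepsilon$ and let $c=1/H$. With probability $1/H$ an alternative is special and has $\ell_2=\cdots=\ell_{H+1}=0$. All other losses equal 1. The prophet can search until he finds a special alternative, at expected cost 1, and use it for $H+1$ periods. So $V\le2/(H+1)<\varepsilon$.

Under any rule, the decision to use an alternative for the first time is independent of whether it is special. Each first use costs 1 and yields at most $H\cdot(1/H)=1$ lossless period in expectation. Hence at least half of the first $T$ periods have loss 1, in expectation.

**(ii)** Let $c=1$. With probability $\varepsilon$ an alternative is good: its losses are independent, equal to 1 with probability $\varepsilon$ and to 0 otherwise. All other alternatives always have loss 1. The environment is reversible. Since $M(b)=\infty$ for $b>\varepsilon$, we have $V\le\varepsilon$.

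If $a\ge1$, a one-period satisficer keeps her first alternative and has long-run cost at least $1-\varepsilon$. If $a<1$, each alternative displays on average $1/\theta$ unit losses before she drops it. Each of these costs her 1, either as a loss or as a search. An alternative supplies on average $(1-\varepsilon)/\theta$ lossless periods. Its mean cost is thus $1/\theta$ and its mean tenure is at most $2/\theta$. The renewal-reward theorem finishes the proof. QED.

**Proof of Proposition 6**

Under (A1′), let $\tau_j$ be the length of spell $j$ and let $t_j=\tau_1+\cdots+\tau_j$, with $t_0=0$. (If a spell never ends, all later $t_j$ are infinite.) The aspiration falls during a spell, and equals $cj/(t_j+1)$ when alternative $j$ is rejected. Therefore, for integers $x\ge1$,
$$t_j<x\ \Longrightarrow\ \tau_j\ge D_j(cj/x),\tag{9}$$
$$x\le t_{j-1}<\infty\ \Longrightarrow\ \tau_j\le D_j(cj/x).\tag{10}$$
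Let $u_j$ be the number of periods of spell $j$ among the first $T$. Put $r_j=u_j/(t_{j-1}+u_j)$, with $r_j=0$ if $u_j=0$. By (A1′), the loss in these periods is at most $cjr_j$. Hence
$$C_T\le cK_T+c\sum_j jr_j\le cK_T+c\sum_{t\le T}K_t/t.\tag{11}$$

**(i)** Take any $a$ with $aN(a)>c$. Choose $H$ so that $d_j=\min\{D_j(a),H\}$ has mean above $c/a$. Let $Q_j=\max\{0,\,cj/a-t_j-1\}$. If $Q_j>0$, then (9) with $x=t_j+1$ gives $\tau_j\ge d_j$. Thus
$$Q_j\le\max\{0,\ Q_{j-1}+c/a-d_j\},\qquad\text{and so}\qquad Q_j\le\max_{0\le i\le j}\sum_{k=i+1}^j(c/a-d_k).$$
This is Lindley's (1952) recursion. Its increments are independent, identically distributed and bounded, with negative mean. Choose $\gamma>0$ with $Ee^{\gamma(c/a-d_1)}\le1$. The maximal inequality for nonnegative supermartingales, applied to the sums in reverse order, gives $\Pr(Q_j\ge y)\le e^{-\gamma y}$.

Now $K_t>j$ means $t_j<t$, which implies $Q_j\ge cj/a-t$. Summing over $j$ yields $EK_t\le at/c+O(1)$. By (11), $EC_T\le2aT+O(\log T)$.

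In a reversible environment, Lemmas 1 and 3(i) give $aN(a)>c$ for every $a>V$. In an environment free of learning curves, Lemma 3(ii) with $b=a/2$ gives it for every $a>2V$. This proves (i).

**(ii)** Let $\beta=1-1/e$. For $y\in[0,1]$ we have $e^{-y}\le1-\beta y$. By Markov's inequality, independent variables $Y_i\in[0,1]$ therefore satisfy
$$\Pr\Big(\sum_iY_i<1\Big)\le\exp\Big(1-\beta\sum_iEY_i\Big).\tag{12}$$

*Searches.* Put $m=2g_TT/c\ge2$ and $Y_j=\min\{1,D_j(cm/T)/T\}$. Lemma 3(ii), with $a=2g_T$ and $b=g_T$, gives $EY_j\ge1/m$. If $K_T>k$, then (9) implies $\sum_{m\le j\le k}Y_j<1$. By (12),
$$\Pr(K_T>k)\le G(k/m),\qquad\text{where } G(y)=\min\{1,e^{1+\beta-\beta y}\}.$$
We have $\int_0^\infty G=1+2/\beta<5$ and $\int_0^\infty\sqrt G=1+3/\beta<6$. In particular, $EK_T\le1+5m$.

*Losses.* For $J=1,2,4,\ldots$ let $W_J=\sum_{J<j\le2J}r_j$. This is zero unless $K_T>J$. On that event put $x=t_J+1\le T$, and divide the spells in the sum into three groups.

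- Those with $t_{j-1}+u_j<4x$ together contribute at most $\sum_{t=x}^{4x-1}1/t<2$.
- At most one has $t_{j-1}<4x\le t_{j-1}+u_j$, and it contributes at most 1.
- Those with $t_{j-1}\ge4x$ each contribute at most $\min\{1,D_j(cJ/(2x))/x\}$, by (10).

Define $\Lambda_J(x)=J\,E\min\{1,D(cJ/(2x))/x\}$. Alternatives after the $J$th are independent of $t_J$, so
$$EW_J\le E\big[(3+\Lambda_J(t_J+1))\,\mathbf 1\{K_T>J\}\big].$$

For $\lambda>0$ consider the event that $K_T>J$ and $\Lambda_J(t_J+1)\ge\lambda$. If it is nonempty, let $x^*$ be the largest $x\in\{1,\ldots,T\}$ with $\Lambda_J(x)\ge\lambda$. This number is not random, and the event implies $t_J<x^*$. By (9), it also implies
$$\sum_{J/2<i\le J}\min\big\{1,D_i(cJ/(2x^*))/x^*\big\}<1.$$
The sum has mean at least $\lambda/2$. By (12) the event has probability at most $e^{1-\beta\lambda/2}$. Its probability is also at most $G(J/m)$. Integrating the geometric mean of these two bounds over $\lambda$ gives
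$$EW_J\le3G(J/m)+\frac{4\sqrt e}{\beta}\sqrt{G(J/m)}\le14\sqrt{G(J/m)}.$$
The function $G$ is nonincreasing and the intervals $(J/2,J]$ are disjoint. Hence
$$E\sum_jjr_j\le1+\sum_J2J\,EW_J\le1+56\int_0^\infty\sqrt{G(y/m)}\,dy\le1+336m.$$
By (11) and Lemma 1, $EC_T\le c(2+341m)\le342\,cm=684\,g_TT\le700\,V_T$.

**(iii)** The aspiration never exceeds $cK_T/T$, so $C_T\le2cK_T$. Take $m=2g_TT/c$ in general and $m=g_TT/c$ in the reversible case. In both cases Lemma 3 shows that $Y_j=\min\{1,D_j(cm/T)/T\}$ has mean at least $1/m$.

Each alternative $j\ge m$ is acceptable for at least $TY_j$ periods. So the horizon has been reached once these $Y_j$ sum to at least 1. At that point their sum is below 2, and Wald's identity bounds the expected number of terms by $2m$. Fewer than $m$ alternatives precede them. Thus $EK_T\le3m$ and $EC_T\le6cm$. Lemma 1 gives both stated bounds. QED.

## References

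Abels, A., E. Pitschmann, and D. Schmand. 2022. "Prophet Inequalities over Time." arXiv:2211.10471.

Ahmad, S., M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari. 2009. "Optimality of Myopic Sensing in Multichannel Opportunistic Access." *IEEE Transactions on Information Theory*, 55, 4040-50.

Bendor, J., S. Kumar, and D. Siegel. 2009. "Satisficing: A 'Pretty Good' Heuristic." *The B.E. Journal of Theoretical Economics*, 9(1), Article 9.

Berry, D., R. Chen, A. Zame, D. Heath, and L. Shepp. 1997. "Bandit Problems with Infinitely Many Arms." *Annals of Statistics*, 25, 2103-16.

Chan, H. P., and S. Hu. 2018. "Infinite Arms Bandit: Optimality via Confidence Bounds." arXiv:1805.11793.

Cyert, R., and J. March. 1963. *A Behavioral Theory of the Firm.* Englewood Cliffs: Prentice-Hall.

Disser, Y., J. Fearnley, M. Gairing, O. Göbel, M. Klimm, D. Schmand, A. Skopalik, and A. Tönnis. 2020. "Hiring Secretaries over Time: The Benefit of Concurrent Employment." *Mathematics of Operations Research*, 45, 323-52.

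Esfandiari, H., M. Hajiaghayi, V. Liaghat, and M. Monemizadeh. 2017. "Prophet Secretary." *SIAM Journal on Discrete Mathematics*, 31, 1685-1701.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. New York: Wiley.

Gigerenzer, G. 2001. "The Adaptive Toolbox." In G. Gigerenzer and R. Selten (eds.), *Bounded Rationality: The Adaptive Toolbox.* Cambridge: MIT Press.

Gilboa, I., and D. Schmeidler. 1995. "Case-Based Decision Theory." *Quarterly Journal of Economics*, 110, 605-39.

Guha, S., K. Munagala, and P. Shi. 2010. "Approximation Algorithms for Restless Bandit Problems." *Journal of the ACM*, 58(1), Article 3.

Hill, T., and R. Kertz. 1992. "A Survey of Prophet Inequalities in Optimal Stopping Theory." *Contemporary Mathematics*, 125, 191-207.

Kamae, T., U. Krengel, and G. O'Brien. 1977. "Stochastic Inequalities on Partially Ordered Spaces." *Annals of Probability*, 5, 899-912.

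Karlin, A., M. Manasse, L. Rudolph, and D. Sleator. 1988. "Competitive Snoopy Caching." *Algorithmica*, 3, 79-119.

Kim, J., M. Vojnovic, and S.-Y. Yun. 2022. "Rotting Infinitely Many-armed Bandits." arXiv:2201.12975.

Krengel, U., and L. Sucheston. 1977. "Semiamarts and Finite Values." *Bulletin of the American Mathematical Society*, 83, 745-47.

Lindley, D. 1952. "The Theory of Queues with a Single Server." *Proceedings of the Cambridge Philosophical Society*, 48, 277-89.

Livanos, V., and R. Mehta. 2022. "Prophet Inequalities for Cost Minimization." arXiv:2209.07988.

Samuel-Cahn, E. 1984. "Comparison of Threshold Stop Rules and Maximum for Independent Nonnegative Random Variables." *Annals of Probability*, 12, 1213-16.

Simon, H. 1955. "A Behavioral Model of Rational Choice." *Quarterly Journal of Economics*, 69, 99-118.

Simon, H. 1956. "Rational Choice and the Structure of the Environment." *Psychological Review*, 63, 129-38.

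Suk, J., and J. Kim. 2025. "Tracking Most Significant Shifts in Infinite-Armed Bandits." arXiv:2502.00108.

Weitzman, M. 1979. "Optimal Search for the Best Alternative." *Econometrica*, 47, 641-54.

Zhang, Y., R. Zhu, and Q. Xie. 2026. "On the Peril of (Even a Little) Nonstationarity in Satisficing Regret Minimization." arXiv:2603.18514.
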